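# *From Delay to Dominance*: An Exchange Rate Between Channels for Remote Decision Making with Held Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the age-aware remote Markov decision process (AR-MDP) of Li, Wu, Lee and Sun, samples of a finite controlled source cross a channel with i.i.d. delay, one at a time, and the action is held between deliveries. We ask when one delay law is at least as good as another *for every task*. We consider positive integer delays with finite mean, and randomized policies with uncapped waiting times. The answer is one number, an *exchange rate* $\kappa(\mu,\nu)\in[1,\infty]$, given by a linear program in the two delay laws. Over tasks with costs in $[0,1]$, the worst-case loss from replacing delay law $\nu$ and sampling budget $g$ by delay law $\mu$ and budget $f$ is exactly
$$\left(1-\frac{f}{\kappa(\mu,\nu)\min\{g,\,1/\mathbb E_\nu[Y]\}}\right)^{+}.$$
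Whenever this loss is positive, a tracking task with an uncontrolled source already prefers $\nu$. On any compact family of delay laws, we also characterize the continuous $[0,1]$-valued functions of delay law and budget that optimal costs can approximate. Finally, at equal budgets and with nonnegative rewards, a stochastically faster channel retains at least half of the optimal reward when the source is uncontrolled. One half is sharp, and no positive fraction is guaranteed for controlled sources.

## I. Introduction

Status-update links are usually ranked by their delay or by the Age of Information (AoI) they support. Goal-oriented communication ranks them by the quality of the resulting decisions. Li, Wu, Lee and Sun [1] made this precise through the AR-MDP, in which a remote decision maker chooses when to sample a controlled Markov source and which action to hold until the next delivery. They compute the optimal cost for a given task, delay law and sampling budget.

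A link, however, is often chosen before its tasks are known. This raises a question: *when can one channel replace another without harming any task, and how many samples does the replacement need?*

One might expect a stochastically smaller delay to suffice, since it can provide information that is at least as fresh in every slot. But a delivery in an AR-MDP has two roles. It brings information, and it is the only opportunity to change the action. Early information can be stored, whereas an early opportunity cannot. To act later, the decision maker must send another sample and accept another random delay. This paper determines the comparison that results.

## II. Related Work and Our Novelty

### A. Sampling and Control Under Random Delay

Optimal waiting under a fixed delay law has been studied for AoI [2], estimation [3], inference with non-monotone age penalties [4], and control [1]. The sensitivity analysis in [1] varies the budget while keeping the task and channel fixed. Dependence on the channel is examined there numerically.

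It is known that averages can mislead and that timing variation matters. Jitter is a classical concern in real-time control [5]. Liotet [6] gives an example, in a different delayed MDP model, where a smaller mean delay performs worse. Etcibasi, Koksal and Ekici [7] show that mean AoI does not determine a scalar LQR cost. The loss from holding actions over a fixed period is studied in [8], [9]. These works do not characterize dominance between random-delay channels under held actions.

### B. Comparison of Information Sources

Our question follows Blackwell [10]: either one source of information can simulate another, or some decision problem separates them. The worst-case loss is an analogue of Le Cam's deficiency [11].

The closest results are the dynamic comparisons of Greenshtein [12], Whitmeyer and Williams [13], and Renou and Venel [14]. The last two treat information that arrives at random times, and [14] also allows controlled information and changing states. In those comparisons the decision maker may revise its action in every period, whichever experiment is used. Here the channel also determines when revisions are possible, and its use is budgeted.

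The convolution order, which appears below as a special case, was used to compare reliability experiments in [15]. Our proofs borrow three further ideas: describing stopping laws through occupation measures [16], testing behavior over long review periods [17], and the lattice proof of the Stone–Weierstrass theorem [18].

### C. The Novelty of This Work

All results concern the model of Section III.

- **Exact comparison.** A linear program decides dominance between any two channels with any two budgets (Theorem 1). It also gives the exact worst-case loss for costs in $[0,1]$ (Corollary 2).
- **Completeness.** On compact families of channels, two laws characterize the continuous $[0,1]$-valued functions that optimal costs approximate (Theorem 2).
- **The role of holding.** For uncontrolled sources and nonnegative rewards, stochastic order guarantees the sharp fraction $1/2$. Without holding, it is exactly the criterion for dominance at equal budgets (Theorem 3).

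### D. Notations

Let $\mathbb N=\{0,1,\dots\}$. A *channel* is the law $\mu$ of a delay $Y\in\{1,2,\dots\}$ with finite mean. For $t\in\mathbb N$, write
$$\mu_t=\Pr(Y=t),\qquad \bar\mu_t=\Pr(Y>t),\qquad f_\mu=1/\mathbb E_\mu[Y].$$
Convolution is $(\mu*x)_t=\sum_{s=0}^t\mu_{t-s}x_s$, and inequalities between sequences are coordinatewise. The stochastic order $\mu\le_{\rm st}\nu$ means $\bar\mu\le\bar\nu$.

## III. System Model and Problem Formulation

### A. Protocol and Assumptions

A *task* consists of finite state and action sets $\mathcal S,\mathcal A$, transition matrices $\mathbf P_a$, a real cost $\mathcal C(x,a)$, and a known initial state $X_0$ and action $A_{-1}$. The source evolves as $X_{t+1}\sim\mathbf P_{a_t}(X_t,\cdot)$. It is *uncontrolled* if $\mathbf P_a$ does not depend on $a$.

The delays $Y_0,Y_1,\dots$ are i.i.d. with law $\mu$. They are independent of the source noise and of the policy's randomness. Put $D_{-1}=0$.

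- **(S1)** Sample $i$ is taken at $S_i=D_{i-1}+Z_{i-1}$, where $Z_{i-1}\in\mathbb N$. Its value $X_{S_i}$ is delivered at $D_i=S_i+Y_i$.
- **(A1)** The action is $a_t=A_i$ for $D_i\le t<D_{i+1}$.

A policy chooses $Z_{-1}$ at time $0$ and $(A_i,Z_i)$ at time $D_i$, using all observations so far and private randomness. We call $[S_i,D_i)$ the $i$-th *flight*. The number of sampling times in a set $I$ of slots is $N(I)$.

### B. The Comparison Problem

The cost and sampling frequency of a policy are
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\mathcal C(X_t,a_t),\qquad F=\limsup_{T\to\infty}\frac{\mathbb E\,N([0,T))}{T}.$$
For a task and a budget $f\in(0,1]$, define
$$h_\mu(f)=\inf\{J:F\le f\}.$$

The elementary renewal theorem gives $F\le f_\mu$. Hence $h_\mu$ is constant on $[f_\mu,1]$, and $f=1$ means no constraint. The function $h_\mu$ is nonincreasing, and it is convex because policies can be mixed at time $0$. The *passive* policy, which never changes the action and uses $Z_i=i+1$, has $F=0$.

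*Remark 1.* The algorithms in [1] use a bounded set of waiting times and regenerative sampling. We impose neither restriction. The constraint in [1] bounds the mean inter-sample time, which agrees with ours for regenerative policies with finite mean cycle length.

**Problem 1** (*Task-Independent Comparison*). For which channels $\mu,\nu$ and budgets $f,g$ does $h_\mu(f)\le h_\nu(g)$ hold for every task?

**Example 1** (*A Faster Channel with Higher Error*). Let $X_t=t\bmod2$ and $\mathcal C(x,a)=\mathbf 1\{x\ne a\}$, with $\mathcal A=\{0,1\}$. Let $\nu$ be the constant delay $3$, and let $\mu$ be uniform on $\{2,3\}$.

In a holding interval of odd length, correct slots outnumber wrong ones by at most one. In an interval of even length, the two counts are equal. Over $\nu$ there are at most $1/3$ intervals per slot. Over $\mu$ there are at most $2/5$, and each is odd with conditional probability $1/2$, whatever the wait. Zero waiting attains the resulting bounds:
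$$h_\nu(1)=\tfrac12\left(1-\tfrac13\right)=\tfrac13,\qquad h_\mu(1)=\tfrac12\left(1-\tfrac15\right)=\tfrac25.$$

## IV. Comparing Two Channels: A Linear Program

### A. The Exchange Rate

**Definition 1.** The *exchange rate* is
$$\kappa(\mu,\nu)=\inf\Big\{\sum_{t\in\mathbb N}x_t:\quad x\ge0,\quad \mu*x\ge\nu,\quad \bar\mu*x\le\bar\nu\Big\},\tag{1}$$
with $\inf\emptyset=\infty$.

Think of imitating one $\nu$-packet by sending $\mu$-packets, with $x_t$ the probability of sending at time $t$. The constraint $\mu*x\ge\nu$ supplies a real delivery when the imitated packet arrives. The constraint $\bar\mu*x\le\bar\nu$ permits real packets to be in flight only while the imitated one is.

Formally, a *relay* starts with an idle channel at time $0$, sends packets one at a time with optional pauses, and stops at a delivery. It uses only timing observations and private coins.

**Lemma 1.** If $x$ is feasible in (1), then some relay over $\mu$ has a duration with law $\nu$ and sends $\sum_tx_t$ packets on average.

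### B. Dual Certificates

A *test* is a pair $(u,v)$ of finitely supported nonnegative sequences on $\mathbb N$ with $u_0=0$. Define
$$W(s,y)=u_{s+y}-\sum_{j=0}^{y-1}v_{s+j},\qquad V(\nu)=\mathbb E_\nu W(0,Y),\qquad B=\|u\|_\infty+\|v\|_1.$$
Then $|W|\le B$. The test is *$\mu$-admissible* if $\mathbb E_\mu W(s,Y)\le1$ for every $s\in\mathbb N$.

**Lemma 2.** The rate $\kappa(\mu,\nu)$ is the supremum of $V(\nu)$ over $\mu$-admissible tests. If it is finite, the infimum in (1) is attained. If $\nu$ is supported in $\{1,\dots,n\}$, then (1) and the tests may be restricted to the indices $0,\dots,n$.

**Lemma 3.** The exchange rate has the following properties.

(i) If $\kappa(\mu,\nu)<\infty$, then $1\le\kappa(\mu,\nu)\le f_\mu/f_\nu$ and $\mu\le_{\rm st}\nu$.

(ii) $\kappa(\mu,\nu)=1$ if and only if $\nu=\mu*x$ for a probability law $x$ on $\mathbb N$.

(iii) $\kappa(\lambda,\nu)\le\kappa(\lambda,\mu)\,\kappa(\mu,\nu)$.

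(iv) If $\mu\ne\nu$ have the same finite largest delay, then $\kappa(\mu,\nu)=\infty$.

*Proofs of Lemmas 1–3.* See Appendix A.

The next lemma says that, under an admissible test, no policy scores much more than one point per sample.

**Lemma 4.** Fix a $\mu$-admissible test, and any task and policy over $\mu$. Suppose random scores $\chi_t$ satisfy
$$\chi_t\le B\,\mathbf 1\{t+1\text{ is a delivery time}\},\qquad \sum_{t=S_i}^{D_i-1}\chi_t\le W(s_i,Y_i),\tag{2}$$
where $s_i\in\mathbb N$ is determined by the states and actions through slot $S_i$. Then every deterministic interval $I$ of $L$ slots satisfies
$$\mathbb E\Big(\sum_{t\in I}\chi_t-N(I)\Big)^+\le3B\sqrt L.$$

*Proof.* See Appendix B.

### C. The Comparison Theorem

A *phase-tracking task* has $\mathcal S=\mathcal A=\mathbb Z_M$, the uncontrolled source $X_{t+1}=X_t+1$, and a cost of the form $\mathcal C(x,a)=c(x-a)$. Example 1 is such a task.

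**Theorem 1** (*Comparison of Channels*). For channels $\mu,\nu$ and budgets $f,g\in(0,1]$, the following are equivalent:

(i) $h_\mu(f)\le h_\nu(g)$ for every task.

(ii) $h_\mu(f)\le h_\nu(g)$ for every phase-tracking task.

(iii) $f\ge\kappa(\mu,\nu)\min\{g,f_\nu\}$.

If $\nu$ is supported in $\{1,\dots,n\}$ and $g\ge f_\nu$, it suffices to take $M=n+1$ in (ii).

*Proof Sketch.* Under (iii), replace each $\nu$-packet by a relay. The relay's last sample may be later than the one that the $\nu$-policy expects, so we draw a substitute from a Markov bridge. If (iii) fails, a dual certificate supplies a tracking cost that separates the channels. The full proof is in Appendix C.

Samples carry no information about the source in a phase-tracking task. Thus timing alone determines the comparison, even for stochastic control tasks.

**Corollary 1.** Without a sampling constraint, $\mu$ is at least as good as $\nu$ for every task if and only if $\kappa(\mu,\nu)<\infty$. At a common budget $f\le f_\nu$, this holds if and only if a $\nu$-delay is distributed as a $\mu$-delay plus an independent nonnegative delay.

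*Proof.* Combine Theorem 1 with Lemma 3(i) and (ii). ∎

## V. Comparing a Family of Channels: Two Laws Are Complete

We have shown that the function $H(\mu,f)=h_\mu(f)$ of any task obeys two laws.

- **(L1)** $H(\mu,\cdot)$ is convex, nonincreasing, and constant on $[f_\mu,1]$.
- **(L2)** $H\big(\mu,\kappa(\mu,\nu)g\big)\le H(\nu,g)$ whenever $\kappa(\mu,\nu)<\infty$ and $0<g\le f_\nu$.

Up to approximation, there are no others. Equip channels with the Wasserstein distance $d(\mu,\nu)=\|\bar\mu-\bar\nu\|_1$. Examples of compact families are finite families and the family of all laws on $\{1,\dots,n\}$. Call a task *regular* if it has two actions, strictly positive transition probabilities, and costs in $[0,1]$.

**Theorem 2** (*Completeness*). Let $\mathcal K$ be a nonempty compact family of channels, and let $H:\mathcal K\times(0,1]\to[0,1]$ be continuous. The following are equivalent:

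(i) For every $\epsilon\in(0,1)$, some task satisfies $|h_\mu(f)-H(\mu,f)|\le\epsilon$ for all $\mu\in\mathcal K$ and $f\in[\epsilon,1]$.

(ii) The same holds with a regular task.

(iii) $H$ satisfies (L1) and (L2) on $\mathcal K$.

*Proof Sketch.* The source remembers the recent actions and scores their switching pattern with finitely many tests. For each candidate channel, the scores certify approximately how many samples that pattern would have required. The task charges the largest value of $H$ at these certified frequencies. Law (L1) prevents any channel from beating its target, and (L2) lets every channel reach it. The full proof is in Appendix D.

The constructed state space depends on $H$, $\mathcal K$ and $\epsilon$, and can be very large.

**Corollary 2** (*Exact Worst-Case Loss*). For all channels $\mu,\nu$ and budgets $f,g\in(0,1]$,
$$\sup_{\text{tasks with }0\le\mathcal C\le1}\big[h_\mu(f)-h_\nu(g)\big]=\left(1-\frac{f}{\kappa(\mu,\nu)\min\{g,f_\nu\}}\right)^+.\tag{3}$$
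The supremum is the same over regular tasks. It equals $1-1/\kappa(\mu,\nu)$ when $f=g\le f_\nu$. Without a sampling constraint, it is either $0$ or $1$.

*Proof.* Put $g'=\min\{g,f_\nu\}$ and $p=f/(\kappa(\mu,\nu)g')$. The upper bound is trivial if $p=0$, and follows from Theorem 1 if $p\ge1$. Otherwise, use a nearly optimal policy for budget $f/p$ with probability $p$, and the passive policy with probability $1-p$. By Theorem 1,
$$h_\mu(f)\le p\,h_\nu(g)+1-p\le h_\nu(g)+1-p.$$
For the lower bound, apply Theorem 2 to $\mathcal K=\{\mu,\nu\}$ and
$$H(\lambda,y)=\left(1-\frac{y}{\kappa(\lambda,\nu)g'}\right)^+.$$
Lemma 3(i) gives (L1), Lemma 3(iii) gives (L2), and $H(\nu,g)=0$. The last assertion follows from (3) and Lemma 3(i). ∎

**Corollary 3.** Let $\mathcal K$ be a compact family of channels with the same finite largest delay. Every continuous function $\mathcal K\to[0,1]$ is a uniform limit of unconstrained optimal costs $\mu\mapsto h_\mu(1)$ of regular tasks.

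*Proof.* Take $H$ independent of $f$. By Lemma 3(iv), law (L2) imposes no condition between distinct channels. ∎

## VI. Stochastically Faster Channels: The Price of Holding Actions

Distinct channels $\mu\le_{\rm st}\nu$ can share their largest delay. By Corollary 2, a controlled task with rewards in $[0,1]$ can then earn almost $1$ over $\nu$ and almost $0$ over $\mu$. Uncontrolled sources behave differently. When $\mathcal C\le0$, write $R_\mu(f)=-h_\mu(f)$ for the optimal reward.

**Theorem 3** (*What Stochastic Order Guarantees*).

(i) If $\mu\le_{\rm st}\nu$, the source is uncontrolled and $\mathcal C\le0$, then $R_\mu(f)\ge\frac12R_\nu(f)$ for every $f\in(0,1]$.

(ii) No larger constant holds for all such channels and tasks, even with two actions and $f=1$.

(iii) Suppose (A1) is dropped, so that the action may change in every slot. At any common budget, $\mu$ is at least as good as $\nu$ for every task if and only if $\mu\le_{\rm st}\nu$.

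*Proof.* See Appendix E.

**Table I.** When $\mu$ is at least as good as $\nu$ for every task.

| Actions | Common budget | Criterion |
|---|---|---|
| Changed freely | Any | $\mu\le_{\rm st}\nu$ |
| Held | Unconstrained | $\kappa(\mu,\nu)<\infty$ |
| Held | $f\le f_\nu$ | $\kappa(\mu,\nu)=1$ (convolution order) |

## VII. Case Studies

The first two families below are those simulated in [1].

**Proposition 1.**

(i) *Binary delays.* Among the laws with mass $p$ at $1$ and mass $1-p$ at $n$, where $0<p<1$ and $n\ge2$, any two distinct laws have $\kappa=\infty$.

(ii) *Truncated geometric delays.* Let $\mu,\nu$ have a common parameter $q\in(0,1)$ and cutoffs $m,n$. Then $\kappa(\mu,\nu)=1$ if and only if $m$ divides $n$.

(iii) *Uniform delays.* Let $\mu,\nu$ be uniform on $\{1,\dots,m\}$ and $\{1,\dots,n\}$, with $m<n$. Then
$$\kappa(\mu,\nu)=\begin{cases}\infty,&n<2m,\\[2pt] \dfrac mn\left\lceil\dfrac nm\right\rceil,&n\ge2m.\end{cases}$$

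(iv) *Geometric delays.* Let $\mu_t=q(1-q)^{t-1}$ for $t\ge1$, with $0<q<1$. Then $\kappa(\mu,\nu)<\infty$ if and only if $\nu_t\le q\bar\nu_{t-1}$ for all $t\ge1$. In that case,
$$\kappa(\mu,\nu)=\sum_{t\ge1}\ \max_{1\le s\le t}(1-q)^{t-s}\nu_s.$$

*Proof.* See Appendix F.

In [1], cost is plotted against mean delay for binary delays with $n=11$. By Corollary 3, on any compact range of $p$ in $(0,1)$, this curve can approximate any continuous $[0,1]$-valued function when the task is changed. It can, for example, fall from nearly $1$ to nearly $0$ as the mean delay grows.

By (ii), at a common budget $f\le f_\nu$, the cutoff $10$ can safely replace the cutoff $20$ for every task, but it cannot replace $19$ or $21$.

Part (iii) shows that the three criteria in Table I are different. With $m=2$, the exchange rates for $n=3,4,5$ are $\infty$, $1$ and $6/5$.

## VIII. Conclusion and Future Directions

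For finite AR-MDPs with i.i.d. finite-mean delays and uncapped waiting, one linear program determines whether a channel can replace another, the budget needed, and the worst-case loss. Together with convexity, monotonicity and saturation in the budget, it accounts for every continuous $[0,1]$-valued limit of optimal costs on a compact family.

**Future directions.** We have not determined the worst-case loss for a prescribed number of source states, or the analogue of (3) for uncontrolled sources alone. Channels with memory and actuators that can postpone a command for a bounded time also remain to be compared.

## Appendix A. Proofs of Lemmas 1–3

### A. Lemma 1

Put $b=\bar\nu-\bar\mu*x\ge0$, and read $0/0$ as $0$. In slot $t$, a relay that has not stopped does the following, in order:

1. If a packet arrives, it stops with probability $\nu_t/(\mu*x)_t$.
2. If it is still running and the channel is idle, it sends with probability $x_t/(x_t+b_t)$.

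We claim that it sends at $t$ with probability $x_t$ and stops at $t$ with probability $\nu_t$. Assume this for all earlier slots. A packet arrives at $t$ with probability $(\mu*x)_t$, so the relay stops with probability $\nu_t$. After step 1, it is running and idle with probability
$$\bar\nu_t-\sum_{s<t}x_s\bar\mu_{t-s}=b_t+x_t.$$
Hence it sends with probability $x_t$, which completes the induction. ∎

### B. Lemma 2

Let $\kappa_n$ be the value of (1) with variables and constraints restricted to indices at most $n$. Its dual maximizes
$$\sum_{t\le n}(u_t\nu_t-v_t\bar\nu_t)=V(\nu)$$
over $u,v\ge0$ supported in $\{0,\dots,n\}$, subject to
$$\sum_{t=s}^n(u_t\mu_{t-s}-v_t\bar\mu_{t-s})=\mathbb E_\mu W(s,Y)\le1,\qquad 0\le s\le n.$$
The variable $u_0$ has zero coefficients, and $W(s,\cdot)=0$ for $s>n$. The dual is therefore a maximization over admissible tests supported in $\{0,\dots,n\}$. It is feasible at zero, so its value is $\kappa_n$, also when $\kappa_n=\infty$.

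Clearly $\sup_n\kappa_n\le\kappa$. Suppose this supremum is finite. Optimal solutions, extended by zeros, satisfy $0\le x_t\le\bar\nu_t\le1$, so a subsequence converges coordinatewise. Each constraint involves finitely many coordinates, so the limit is feasible in (1). By Fatou's lemma its sum is at most $\sup_n\kappa_n$. This proves equality and attainment.

If $\bar\nu_n=0$, a feasible point of the restricted program, extended by zeros, is feasible in (1). Indeed, for $t>n$ we have $\nu_t=0$ and $(\bar\mu*x)_t\le(\bar\mu*x)_n=0$. Thus $\kappa=\kappa_n$. ∎

### C. Lemma 3

(i) Summing the two constraints gives $\sum_t x_t\ge1$ and $\mathbb E_\mu[Y]\sum_t x_t\le\mathbb E_\nu[Y]$. The duration of the relay in Lemma 1 is at least the delay of its first packet, so $\mu\le_{\rm st}\nu$.

(ii) If a feasible $x$ has sum $1$, then $\mu*x\ge\nu$ must be an equality. Conversely, suppose $\nu=\mu*x$, and let $U\sim x$ and $Y\sim\mu$ be independent. Then
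$$(\bar\mu*x)_t=\Pr(U\le t<U+Y)\le\bar\nu_t.$$

(iii) If $x$ is feasible for $(\lambda,\mu)$ and $x'$ for $(\mu,\nu)$, then $x*x'$ is feasible for $(\lambda,\nu)$.

(iv) Suppose $\mu,\nu$ have largest delays $m,n$, and $x$ is feasible. We have $x_s\le\bar\nu_s$ and $x_s\bar\mu_{m-1}\le\bar\nu_{s+m-1}$. Hence $n\ge m$ and
$$x_s=0\quad(s>n-m),\qquad \nu_n\le\mu_mx_{n-m}\le\mu_m\bar\nu_{n-m}.\tag{4}$$
If $m=n$, then $\nu\le x_0\mu\le\mu$, so $\nu=\mu$. ∎

## Appendix B. Proof of Lemma 4

Write $W_i=W(s_i,Y_i)$. Slots outside flights have nonpositive scores. At most one flight starts before $I$ and meets it, and this flight contributes at most $B$. At most one flight starts in $I$ and extends beyond it, and its part inside $I$ contributes at most $0\le W_i+B$. Therefore
$$\sum_{t\in I}\chi_t\le\sum_{i:S_i\in I}W_i+2B.$$

Let $\mathcal F_t$ be generated by the policy's randomness and all states, actions, sampling times and deliveries through slot $t$. Set $\xi_t=W_i-\mathbb E[W_i\mid\mathcal F_t]$ on $\{S_i=t\}$, and $\xi_t=0$ if no sample is taken at $t$. On $\{S_i=t\}$, the delay $Y_i$ has conditional law $\mu$. Admissibility gives
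$$\sum_{i:S_i\in I}W_i\le N(I)+\sum_{t\in I}\xi_t.$$

We have $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E\xi_t^2\le B^2$. If a sample is taken at $t'>t$, every earlier sample has been delivered, so $\xi_t$ is known at $t'$. The $\xi_t$ are therefore orthogonal, and $\mathbb E|\sum_{t\in I}\xi_t|\le B\sqrt L$. The claim follows because $2B\le2B\sqrt L$. ∎

## Appendix C. Proof of Theorem 1

Since $h_\nu$ is constant on $[f_\nu,1]$, we may assume $g\le f_\nu$. The implication (i)⇒(ii) is immediate.

### A. (iii)⇒(i)

Fix a task and a $\nu$-policy $\pi$ with frequency at most $g$. Take the relay of Lemma 1 for an optimal $x$. We run $\pi$ on a virtual system, whose sampling and delivery times are denoted by $S_i,D_i$.

*Construction.* At $S_i$, start an independent copy of the relay, and let $D_i$ be the time at which it stops. Keep the action unchanged at its intermediate deliveries and discard their contents. Let $\sigma_i$ be the time of its last real sample, with $\sigma_{-1}=0$. Then
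$$\sigma_{i-1}\le S_i\le\sigma_i<D_i.$$

At $D_i$, the decision maker knows $X_{\sigma_{i-1}}$, $X_{\sigma_i}$ and the actions between these times. It draws a path $(\tilde X_t)_{\sigma_{i-1}\le t\le\sigma_i}$ from the law of the chain under those actions, conditioned on those two endpoints. It reports $\tilde X_{S_i}$ to $\pi$, applies the resulting action $A_i$, and sets $S_{i+1}=D_i+Z_i$.

The relay coins can be drawn in advance, so each real waiting time is chosen at the preceding delivery. Thus this is a valid $\mu$-policy.

*Cost.* Let $\Omega$ consist of the randomness of $\pi$ and the coins and delays of all relays. Let $\mathcal G_i$ be generated by $\Omega$ and the paths $X,\tilde X$ through time $\sigma_{i-1}$. It determines $\sigma_i$ and all actions before $D_i$.

Given $\mathcal G_i$, the real path on $[\sigma_{i-1},\sigma_i]$ is a Markov chain under those actions, started at $X_{\sigma_{i-1}}=\tilde X_{\sigma_{i-1}}$. The virtual path is obtained by resampling it given its endpoint, so it has the same conditional law.

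By induction on $i$, given $\Omega$, the path $\tilde X$ has the law of the source under $\pi$ with delays $D_i-S_i$. These delays are i.i.d. with law $\nu$ and independent of the randomness of $\pi$. Hence the virtual system has exactly the law of the $\nu$-system under $\pi$.

For each $t$, the events $\{\sigma_{i-1}\le t<\sigma_i\}\in\mathcal G_i$ partition the sample space. Conditioning on $\mathcal G_i$ on each of them gives
$$\mathbb E\,\mathcal C(X_t,a_t)=\mathbb E\,\mathcal C(\tilde X_t,a_t).$$
The two policies therefore have the same cost.

*Frequency.* The number of packets in relay $i$ has mean $\kappa(\mu,\nu)$ and is independent of $S_i$. The expected number of real samples before $T$ is thus at most $\kappa(\mu,\nu)\sum_i\Pr(S_i<T)$. The real frequency is at most $\kappa(\mu,\nu)g\le f$.

### B. (ii)⇒(iii)

Suppose $f<\kappa(\mu,\nu)g$. By Lemma 2, some $\mu$-admissible test, supported in $\{0,\dots,n\}$, has $gV(\nu)>f$. Take $M>n$, identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$, and set
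$$\tilde v_k=v_k+\|u\|_\infty\mathbf 1\{k=M-1\},\qquad c(k)=u_k-u_{k+1}+\tilde v_k.$$
Note that $u_M=u_0=0$, $|c|\le2B$, and $\sum_kc(k)=B$.

*Lower bound over $\mu$.* Put $k_t=X_t-a_t$ and
$$\chi_t=u_{k_t+1}-u_{k_{t+1}}-\tilde v_{k_t}.$$
Then $-c(k_t)=\chi_t+u_{k_{t+1}}-u_{k_t}$, and the last two terms telescope.

Unless $t+1$ is a delivery time, $k_{t+1}=k_t+1\bmod M$, so $\chi_t=-\tilde v_{k_t}$. This gives the first condition in (2). For the second, put $s_i=k_{S_i}$. If $s_i+Y_i<M$, the flight scores at most $W(s_i,Y_i)$ directly. Otherwise it visits $s_i,\dots,M-1$, so it scores at most
$$\|u\|_\infty-\sum_{k=s_i}^{M-1}\tilde v_k=-\sum_{k=s_i}^{M-1}v_k=W(s_i,Y_i).$$
Lemma 4 with $I=[0,T)$ now gives $J\ge-F$ for every policy. Hence $h_\mu(f)\ge-f$.

*Upper bound over $\nu$.* Use zero waiting and $A_i=X_{S_i}+Y_i=X_{D_i}$. A holding interval of length $y<M$ costs exactly $-W(0,y)$. One of length $y\ge M$ costs at most $2By\le-W(0,y)+3By$.

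Use this policy with probability $g/f_\nu$, and otherwise use the passive policy, whose cost is $B/M$. The frequency is $g$, and the renewal-reward theorem gives
$$h_\nu(g)\le-gV(\nu)+3Bg\,\mathbb E_\nu[Y;Y\ge M]+\Big(1-\frac g{f_\nu}\Big)\frac BM.$$
For large $M$ this is below $-f$, contradicting (ii).

If $\nu$ is supported in $\{1,\dots,n\}$, Lemma 2 lets us choose the test in $\{0,\dots,n\}$. When also $g=f_\nu$, both error terms vanish at $M=n+1$. ∎

## Appendix D. Proof of Theorem 2

The implication (ii)⇒(i) is immediate. Laws (L1) and (L2) pass to pointwise limits, so (i)⇒(iii).

Assume (iii) and fix $0<\epsilon\le\min_{\nu\in\mathcal K}f_\nu$. It suffices to construct a regular task with error at most $4\epsilon$ on $\mathcal K\times[\epsilon,1]$. The set
$$Q=\{(\nu,g):\nu\in\mathcal K,\ \epsilon\le g\le f_\nu\}$$
is compact, because the mean delay is continuous for $d$.

### A. Choosing Finitely Many Tests

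For $\mu\in\mathcal K$, define
$$\varphi_\mu(y)=\begin{cases}H(\mu,0+),&y\le0,\\ H(\mu,y),&0<y\le1,\\ H(\mu,1)(2-y)^+,&y>1.\end{cases}$$
This function is $[0,1]$-valued, nonincreasing and uniformly continuous on $\mathbb R$. It is convex on $[0,1]$.

Fix $\mu$. For each $(\nu,g)\in Q$, some $\mu$-admissible test $\tau$ satisfies
$$\varphi_\mu\big(gV_\tau(\nu)\big)<H(\nu,g)+\epsilon.\tag{5}$$
If $\kappa(\mu,\nu)<\infty$, this follows from (L2) and Lemma 2. Otherwise, choose a test with $gV_\tau(\nu)\ge2$.

Scale the test by a factor slightly below $1$, preserving (5). Since
$$|\mathbb E_\mu W(s,Y)-\mathbb E_{\mu'}W(s,Y)|\le2B\,d(\mu,\mu'),$$
it is now admissible for all channels near $\mu$. Moreover, (5) persists near $(\nu,g)$. By compactness of $Q$, there is a finite set $\mathcal T_\mu$ of such tests, at least one of which satisfies (5) at each point of $Q$.

Choose an open neighborhood $U_\mu$ of $\mu$ in $\mathcal K$ such that, for every $\mu'\in U_\mu$, all tests in $\mathcal T_\mu$ are $\mu'$-admissible and
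$$\sup_{f\in[\epsilon,1]}|H(\mu',f)-H(\mu,f)|\le\epsilon.$$
Finitely many of these neighborhoods cover $\mathcal K$. Index them by $j$, and write $U_j,\mathcal T_j,\varphi_j$ for the associated objects. Put $\mathcal T=\bigcup_j\mathcal T_j$ and
$$\Phi(y)=\max_j\ \varphi_j\Big(\max_{\tau\in\mathcal T_j}y^\tau\Big),\qquad y\in\mathbb R^{\mathcal T}.$$
By (5),
$$\Phi\big((gV_\tau(\nu))_{\tau\in\mathcal T}\big)<H(\nu,g)+\epsilon\qquad\text{on }Q.\tag{6}$$

By boundedness and uniform continuity, there is $\Lambda\ge1$ such that, for all $j$ and all arguments,
$$|\varphi_j(z)-\varphi_j(z')|\le\epsilon+\Lambda|z-z'|,\qquad |\Phi(y)-\Phi(y')|\le\epsilon+\Lambda\|y-y'\|_1.\tag{7}$$
Let all tests in $\mathcal T$ be supported in $\{0,\dots,n\}$, and let $B$ now be the largest of their constants.

### B. The Task

Let $\mathcal A=\{0,1\}$ and $\alpha_t=\max\{k\le t:a_{t-k}=\dots=a_t\}$. For $\tau=(u,v)$, set
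$$\chi_t^\tau=u_{\alpha_t+1}\mathbf 1\{a_{t+1}\ne a_t\}-v_{\alpha_t}.$$
Then $|\chi_t^\tau|\le B$, and (2) holds with $s_i=\alpha_{S_i}$.

For a window length $L$, to be chosen below, put
$$I_t=\{t-L-1,\dots,t-2\},\qquad y_t^\tau=\frac1L\sum_{s\in I_t}\chi_s^\tau,\qquad \ell=L+n+2.$$
For $t\ge\ell$, the vector $y_t$ is a fixed function of the word $\omega_t=(a_{t-\ell},\dots,a_{t-1})$.

Take $\mathcal S=\{0,1\}^\ell$. With probability $1-\epsilon/\ell$, the source drops its oldest letter and appends the current action. Otherwise it jumps to a uniformly random word. The cost of a word is $\Phi$ applied to its score vector. This task is regular.

Under every policy, $X_t=\omega_t$ unless a jump occurred in the last $\ell$ steps. That event has probability at most $\epsilon$, so
$$\big|\mathbb E\,\mathcal C(X_t,a_t)-\mathbb E\,\Phi(y_t)\big|\le\epsilon\qquad(t\ge\ell).\tag{8}$$

### C. Lower Bound

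Let $\mu\in U_j$ and $f\in[\epsilon,1]$, and consider any $\mu$-policy with $F\le f$. Lemma 4 gives
$$\max_{\tau\in\mathcal T_j}y_t^\tau\le\frac{N(I_t)}L+e_t,\qquad e_t\ge0,\qquad \mathbb Ee_t\le\frac{3B|\mathcal T|}{\sqrt L}.$$
By monotonicity and (7),
$$\Phi(y_t)\ge\varphi_j\big(N(I_t)/L\big)-\epsilon-\Lambda e_t.$$

The variable $N(I_t)/L$ lies in $[0,1]$, and the time average of its expectation has limit superior at most $f$. Apply Jensen's inequality over both time and outcomes, and then use (8):
$$J\ge\varphi_j(f)-2\epsilon-\frac{3B\Lambda|\mathcal T|}{\sqrt L}.$$
For all sufficiently large $L$, this gives $h_\mu(f)\ge H(\mu,f)-4\epsilon$, uniformly in $\mu$ and $f$.

### D. Upper Bound

Fix an integer $r\ge1$. For $(\nu,g)\in Q$, use the policy that flips the action at every delivery. It waits $z=\lceil r(1/g-1/f_\nu)\rceil$ slots after deliveries $0,r,2r,\dots$, and otherwise does not wait.

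The cycles $[D_{kr},D_{(k+1)r})$ have i.i.d. lengths and score sequences. Each contains $r$ samples, and its length $G$ satisfies $r/g\le\mathbb EG\le r/g+1$. Hence $F\le g$.

Fix $\tau\in\mathcal T$. A holding interval of length $y$ scores exactly $W(0,y)$, and only one interval per cycle contains a wait. The mean score of a cycle is therefore within $2B$ of $rV_\tau(\nu)$. Its ratio $\gamma$ to $\mathbb EG$ satisfies
$$|\gamma|\le B,\qquad |\gamma-gV_\tau(\nu)|\le3B/r.\tag{9}$$

We next bound the fluctuations uniformly on $Q$. Compactness of $\mathcal K$ implies that $\mathbb E_\nu(Y-b)^+=\sum_{t\ge b}\bar\nu_t$ tends to $0$ uniformly as $b\to\infty$. Since $z\le r/\epsilon+1$, the cycle lengths are uniformly integrable for fixed $r$:
$$\beta(b):=\sup_Q\mathbb E[G;G>b]\longrightarrow0.$$

Call a slot *bad* if it precedes $D_0$ or lies in a cycle longer than $b$. Bad slots have long-run frequency at most $\beta(b)$. Let $\zeta_k$ be the sum of $\chi_t^\tau-\gamma$ over cycle $k$ if that cycle has length at most $b$, and let $\zeta_k=0$ otherwise. The untruncated sum has mean zero, so
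$$|\zeta_k|\le2Bb,\qquad |\mathbb E\zeta_k|\le2B\beta(b).$$

At most two cycles straddle the ends of $I_t$. Therefore
$$L|y_t^\tau-\gamma|\le2B\,\#\{\text{bad slots in }I_t\}+\Big|\sum_{k:\,D_{kr}\in I_t}\zeta_k\Big|+4Bb.$$
Whether $D_{kr}\in I_t$ is determined before cycle $k$, and at most $L$ cycles start in $I_t$. After centering, the terms of the sum are martingale differences. Its expected absolute value is thus at most $2B\beta(b)L+2Bb\sqrt L$.

Together with (9), this yields
$$\limsup_{T\to\infty}\frac1T\sum_{t=\ell}^{T-1}\mathbb E\big|y_t^\tau-gV_\tau(\nu)\big|\le\frac{3B}r+4B\beta(b)+\frac{6Bb}{\sqrt L}.$$
Choose $r$, then $b$, then $L$, so that the right side is at most $\epsilon/(\Lambda|\mathcal T|)$ and the lower bound above holds. By (6)–(8), $h_\nu(g)\le H(\nu,g)+4\epsilon$ on $Q$. Both sides are constant for $g\ge f_\nu$, which covers the remaining budgets. ∎

## Appendix E. Proof of Theorem 3

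If $\mu\le_{\rm st}\nu$, there is a coupling with $Y\sim\mu$, $Y'\sim\nu$ and $Y\le Y'$. On observing a real delay $Y_i$, the decision maker can draw $Y_i'$ from the conditional law of this coupling. Put $D_i'=S_i+Y_i'$.

### A. Part (i)

Feed a given $\nu$-policy the samples $X_{S_i}$ and delays $Y_i'$. Its decision $(A_i,Z_i)$ can be computed at the real delivery. Take the next sample at $D_i'+Z_i$. Since the source is uncontrolled, the virtual system has the law of the $\nu$-system whichever real actions are applied. The sampling frequency is unchanged.

Choose a parity by an independent fair coin. Apply $A_i$ at the real delivery if $i$ has this parity, and otherwise keep the current action. A selected action is in force from $S_i+Y_i\le D_i'$ until $S_{i+2}+Y_{i+2}>D_{i+1}'$. It therefore covers its whole virtual holding interval.

Each virtual interval with $i\ge0$ is selected with probability $1/2$, independently of its reward. All other rewards are nonnegative, and the initial interval does not affect the average. This proves (i).

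### B. Part (ii)

Let $\nu$ be the constant delay $2n$, and let $\mu$ be uniform on $\{n+1,\dots,2n\}$. Let $X_t=t\bmod4n$ and $\mathcal A=\{0,1\}$. Give reward $n$ when
$$(x,a)\in\{(0,0),\ (2n-1,0),\ (2n,1),\ (4n-1,1)\},$$
and zero otherwise. Over $\nu$, zero waiting collects every reward after the first delivery, so $R_\nu(1)=1$.

Over $\mu$, a delivery at $t$ requires a sample in $[t-2n,t-n-1]$. This interval contains at most one sampling time, so the probability of a delivery at $t$ is at most $1/n$. Slots $2nk-1$ and $2nk$ reward different actions, so both can pay only if there is a delivery at $2nk$. Hence
$$R_\mu(1)\le\frac{n(1+1/n)}{2n}=\frac12+\frac1{2n}.$$
Let $n\to\infty$.

### C. Part (iii)

If $\mu\le_{\rm st}\nu$ and actions may change freely, store packet $i$ until $D_i'$. This reproduces any $\nu$-policy exactly.

Conversely, suppose $\bar\mu_k>\bar\nu_k$. Let the source consist of a clock modulo $M>k$ and a fair bit that is redrawn at every phase $0$. At phase $k$, guessing the bit costs $-M$ if correct and $M$ if wrong. All other costs are zero.

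In each period after the first, the expected cost is zero unless a sample from that period arrives by phase $k$. Such an arrival requires the period's first sample to have delay at most $k$. Every $\mu$-policy therefore has average cost at least $-(1-\bar\mu_k)$.

Over $\nu$, sample at each phase $0$ at which the channel is idle, and guess the latest received bit. The frequency is at most $1/M$, and the average cost is
$$-\frac{1-\bar\nu_k}{\mathbb E_\nu\lceil Y/M\rceil}\longrightarrow-(1-\bar\nu_k)\qquad(M\to\infty).$$
For large $M$, this policy meets the budget and beats every $\mu$-policy. ∎

## Appendix F. Proof of Proposition 1

(i) Suppose $\kappa(\mu,\nu)<\infty$, and let the largest delays be $m$ and $n$. Then $m\le n$. If $m<n$, we have $\bar\nu_{n-m}=\nu_n>0$, so (4) forces $\mu_m=1$, a contradiction. If $m=n$, Lemma 3(iv) gives $\mu=\nu$.

(ii) Put $\theta=1-q$. The generating function for cutoff $m$ is proportional to $z(1-(\theta z)^m)/(1-\theta z)$. If $\nu=\mu*x$, then $x$ has finite support, so $1-(\theta z)^m$ divides $1-(\theta z)^n$. This happens exactly when $m$ divides $n$, and the quotient then has nonnegative coefficients. Apply Lemma 3(ii).

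(iii) Let $x$ be feasible. The delivery constraint at $t=1$ gives $x_0\ge m/n$, and (4) gives $x_{n-m}\ge m/n$. If $n<2m$, then
$$(\bar\mu*x)_{n-m}\ge x_{n-m}+x_0\bar\mu_{n-m}>m/n=\bar\nu_{n-m},$$
so no feasible $x$ exists.

Now let $n\ge2m$. The delivery constraints at the times $1,m+1,2m+1,\dots$ not exceeding $n$ involve disjoint sets of variables. Each set must have sum at least $m/n$, which gives the lower bound.

For the upper bound, put $s=n\bmod m$. Let $x$ equal $m/n$ on the set $\{0\}\cup\{s,s+m,\dots,n-m\}$, and zero elsewhere. This set has $\lceil n/m\rceil$ elements, and $\mu*x\ge\nu$.

A point $j$ of this set contributes $(j+m-t)/n\le\bar\nu_t$ to $(\bar\mu*x)_t$ when $j\le t<j+m$. Two points contribute simultaneously only when $0<s\le t<m$. Their total is then
$$\frac{2m+s-2t}{n}\le\frac{n-t}{n}=\bar\nu_t.$$
Thus $x$ is feasible.

(iv) Put $\theta=1-q$ and $w=\bar\mu*x$, with $w_{-1}=0$. Then
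$$x_t=w_t-\theta w_{t-1},\qquad (\mu*x)_{t+1}=qw_t,\qquad \sum_tx_t=q\sum_tw_t.$$
The constraints become $w_t\ge\theta w_{t-1}$ and $\nu_{t+1}/q\le w_t\le\bar\nu_t$. The stated condition is therefore necessary.

The smallest sequence satisfying both lower bounds is
$$w_t=\frac1q\max_{1\le s\le t+1}\theta^{\,t+1-s}\nu_s.$$
Under the stated condition, $\nu_s/q\le\bar\nu_{s-1}$ and $\bar\nu_t\ge\theta\bar\nu_{t-1}$, so this sequence also satisfies $w\le\bar\nu$. Summing it gives the formula. ∎
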